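# Acceleration Survives Every Relative Bias in Distributed Fixed Point Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations and communication rounds are needed to find the fixed point of a conservative contraction with condition number $\kappa$, when the squared bias of each evaluation can be a fraction $P<1$ of the squared residual. The problem is equivalent to smooth strongly convex minimization with relative gradient errors. For fixed $P>0$, previous upper bounds are linear in $\kappa$, as for the unaccelerated Krasnosel'skiĭ–Mann iteration. We prove that polynomial acceleration is possible for every $P<1$. A fractional momentum iteration has complexity $\mathcal O(\kappa^a\ln(1/\varepsilon))$ for every $a>\pi/(\pi+\arccos\sqrt P)$, and a nested iteration brings the exponent down to $1/2+o(1)$ as $P\to0$. Together with a lower bound, this shows that the optimal exponent lies strictly between $1/2$ and $1$, tends to $1/2$ as $P\to0$, and is $1-\Theta(\sqrt{1-P})$ as $P\to1$. The same upper bounds hold for communication rounds over directed networks with stochastic oracles and compressed messages, for any level of heterogeneity.

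## 1 Introduction

Many tasks in networked control and learning amount to finding a fixed point of an average of privately held operators. The standard tool is the Krasnosel'skiĭ–Mann (KM) iteration. For a contraction with constant $L$, it needs order $\kappa=(1+L)/(1-L)$ steps to halve the residual. If the operator is conservative and is evaluated exactly, momentum reduces this number to order $\sqrt\kappa$ (Nesterov, 2004). Each step requires communication, so the saving is substantial.

Exact evaluations are seldom available. Sampling, finite differences and inexact subroutines produce a bias that grows with the residual (Ajalloeian and Stich, 2020). Li et al. (2026) bound its square by $\beta^2+P\|\mathcal T_i(x)-x\|^2$. They show that a distributed KM iteration with compression and period skipping tolerates any $P<1$, whatever the heterogeneity $\zeta$, with an error floor of order $\beta^2+P\zeta^2$. Their iteration is not accelerated, which raises the question of whether tolerance to such bias must cost order $\kappa$ rounds.

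The existing evidence, even for one agent, has been discouraging. Relative errors destabilize the usual momentum methods, and the known remedies retreat toward the gradient method (Lessard et al., 2016; Cyrus et al., 2018; Gannot, 2022). Accelerated rates have been proved for error levels that shrink with the condition number or the target accuracy (Vasin et al., 2023, 2025). The strongest bound known to us is reported by Tyurin et al. (2026) for $\ell$-smooth convex functions. With initial distance $R_0$ and $Q=\ell R_0^2/\varepsilon$, it is
$$\mathcal O\Big(1+\sqrt{\tfrac{Q}{1-\sqrt P}}+\tfrac{PQ}{1-\sqrt P}\Big).\tag{1}$$
This is linear in $Q$ for every fixed $P>0$. Lower bounds for relative error oracles have been obtained through potential theory by Vasin and Gasnikov (2026).

This paper shows that the linear dependence is never necessary. The contributions are the following.

1. For every $P<1$, Theorem 1 attains any exponent above $\pi/(\pi+\arccos\sqrt P)$, which is less than $1$. The operator may be nonlinear, and the errors may be adversarial and vary in time. To our knowledge, this is the first polynomial acceleration on this class at any fixed positive bias level.

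2. Theorem 2 attains every exponent above $1/2$ at a positive bias level independent of $\kappa$. With the lower bound in Theorem 3, this determines the limits of the optimal exponent at both ends of $(0,1)$.

3. Theorem 4 transfers these rates to communication rounds in the oracle and compression model of Li et al. (2026), with an error floor of the same order.

Several tools are borrowed. The convexity inequalities behind Theorem 1 are combined through a noncausal multiplier in the sense of Zames and Falb (1968). Lessard et al. (2016) brought such multipliers into the analysis of optimization methods. The momentum weights come from discretized fractional calculus (Lubich, 1986), and power-law memory was used by Yarotsky (2025) to accelerate stochastic methods on quadratics. Each level of the nested method is an inexact accelerated proximal iteration, in the tradition of Güler (1992), Monteiro and Svaiter (2013) and Lin et al. (2015). The new ingredients are the pairing of fractional momentum with its time reversal, and a variance inequality that passes through arbitrarily many levels without loss.

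Section 2 sets up the problem. Section 3 gives the algorithms and theorems, Section 4 evaluates the exponents, and Section 5 concludes. The proofs are in the Appendix.

*Notations:* $[N]=\{1,\dots,N\}$, and $Id$ is the identity. The convex conjugate of $f$ is $f^*$. Bold letters denote finite sequences of vectors, with $\langle\mathbf u,\mathbf v\rangle=\sum_t\langle u^t,v^t\rangle$ and the associated norm. For given probability weights $\pi_t$, we write $\bar u=\sum_t\pi_tu^t$ and $\operatorname{Var}(\mathbf u)=\sum_t\pi_t\|u^t-\bar u\|^2$.

## 2 Preliminaries and Problem Formulation

### 2.1 Graph Theory

The $N$ agents are the vertices of a strongly connected directed graph of diameter $D$. Fix a root agent, a shortest-path tree directed toward it, and a shortest-path tree directed away from it. Both trees have depth at most $D$. In one communication round, each agent may send one message to its out-neighbors.

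### 2.2 Problem Formulation

Agent $i$ holds an operator $\mathcal T_i:\mathbb R^n\to\mathbb R^n$. The goal is to find the fixed point $x^*$ of
$$\mathcal T=\frac1N\sum_{i=1}^N\mathcal T_i.$$
The residuals are denoted by $F=Id-\mathcal T$ and $F_i=Id-\mathcal T_i$.

### 2.3 Standard Assumptions

**Assumption 1.** The operator $\mathcal T$ is conservative and $L$-Lipschitz, with $L<1$.

Set $\mu=1-L$, $\ell=1+L$ and $\kappa=\ell/\mu$. The remaining assumptions are taken from Li et al. (2026). Their uniform bound on the sampled residuals is not needed.

**Assumption 2.** For all $x$, $\frac1N\sum_i\|\mathcal T_i(x)-\mathcal T(x)\|^2\le\zeta^2$.

**Assumption 3.** Agent $i$ can draw samples $\widetilde{\mathcal T}_i(x,\xi_i)$, independently across agents and calls. For some $P<1$,
$$\begin{aligned}
\|\mathbb E\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2&\le\beta^2+P\|F_i(x)\|^2,\\
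\mathbb E\|\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2&\le\sigma^2+M\|F_i(x)\|^2.
\end{aligned}$$

### 2.4 Communication-Efficient Scheme

**Assumption 4.** For some $r>0$, $\varphi\in(0,1]$ and $\delta\ge0$, the compressor satisfies
$$\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\delta^2\quad\text{for all }x.$$

A vector $v$ is encoded with a scale $s>0$ by setting $\hat v_0=0$ and $\hat v_{k+1}=\hat v_k+\frac sr\,\mathcal C((v-\hat v_k)/s)$. A message consists of the first $R$ outputs of the compressor. By induction,
$$\mathbb E\|\hat v_R-v\|^2\le(1-\varphi)^R\|v\|^2+s^2\delta^2/\varphi.\tag{2}$$

The network answers a *query* at a common point $x$ in three steps.

1. Each agent skips communication for $\mathcal H$ samples and averages the vectors $x-\widetilde{\mathcal T}_i(x,\xi_i)$.
2. Along the first tree, each agent adds the decoded messages of its children to its own average, encodes the sum, and sends it to its parent.
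3. The root's encoded sum is relayed unchanged along the second tree. Every agent decodes it and divides by $N$.

After at most $2D$ rounds, all agents hold the same estimate of $F(x)$.

For the $t$-th query $x^t$, write $g^t=F(x^t)$ and denote the answer by $d^t=g^t+e^t$. We first analyze the algorithms under the single condition
$$\mathbb E\big[\|e^t\|^2\mid\text{past}\big]\le P\|g^t\|^2+B^2.\tag{3}$$
It includes adversarial errors with $\|e^t\|\le\sqrt P\|g^t\|$. Lemma 5 shows that the network satisfies (3) with an arbitrarily small increase of $P$.

## 3 Main Result

### 3.1 Algorithm Design

Both algorithms run in epochs. Epoch $k$ maps a point $z^k$ to $z^{k+1}$. Random choices use a seed shared by the agents.

For $\nu\in(0,1/2)$, define $p_j$ by $(1-z)^\nu=1-\sum_{j\ge1}p_jz^j$. Equivalently,
$$p_1=\nu,\qquad p_{j+1}=\frac{j-\nu}{j+1}\,p_j.$$
These weights are positive and decreasing, and they sum to one.

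> **Algorithm 1** (one epoch of the fractional momentum iteration)
>
> **Require:** order $\nu$, step $h$, length $T$. Set $x^0=z^k$.
>
> **For** $t=0,\dots,T-1$, query $x^t$, receive $d^t$, and set
> $$u^t=d^t+\sum_{j=1}^tp_ju^{t-j},\qquad x^{t+1}=x^t-\frac h\ell\,u^t.$$
> **Output:** $z^{k+1}=x^t$, with $t$ uniform on $\{0,\dots,T-1\}$.

The limit $\nu=0$ is the KM iteration. For $\nu>0$, the total momentum coefficient equals one, but it is spread over the whole past. At every frequency, the momentum filter then shifts the phase by at most $\pi\nu/2$, which leaves room for the bias.

The second algorithm has a parameter $\theta\in(0,1/16]$. Put
$$K=\frac1{2\theta^2},\qquad I=\Big\lceil\frac5\theta\ln\frac1\theta\Big\rceil,\qquad h_j=\frac{K^j}{4\ell},\qquad w_i=\frac{\theta(1-\theta)^{I-i}}{1-(1-\theta)^I}\quad(i\in[I]).$$
The procedure $\mathrm{Block}_j(x,m_0)$ approximates an implicit step of length $h_j$ for the field $F-m_0$. It returns a point and a weighted average of its answers.

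> **Algorithm 2** (one epoch of the nested iteration)
>
> $\mathrm{Block}_0(x,m_0)$: query $x$, receive $d$, and return $(x-h_0(d-m_0),\,d)$.
>
> $\mathrm{Block}_j(x,m_0)$, $j\ge1$: set $y_0=x$. **For** $i=1,\dots,I$, compute
> $$\begin{aligned}
> q_i&=(1-\theta)y_{i-1}+\theta\big(x-h_j(m_{i-1}-m_0)\big),\\
> (y_i,\bar d_i)&=\mathrm{Block}_{j-1}(q_i,m_{i-1}),\\
> m_i&=(1-\theta)m_{i-1}+\theta\bar d_i.
> \end{aligned}$$
> Return $(y_I,\sum_iw_i\bar d_i)$.
>
> **Epoch:** run $\mathrm{Block}_J(z^k,0)$ with $J=\lceil\log_K(60\kappa)\rceil$.
>
> **Output:** $z^{k+1}=x^t$ with probability $\pi_t$, the product of the weights $w_i$ along the chain of calls that led to query $t$.

The second output of any block is thus the mean $\bar d$ of its answers under its own product weights.

### 3.2 Surrogate Function

By Assumption 1, $F=\nabla\mathcal G$ for a function $\mathcal G$ that is $\mu$-strongly convex and $\ell$-smooth. Theorems 1 and 2 use only this fact, and they hold in any real Hilbert space. The following inequalities are standard (Nesterov, 2004, Section 2.1).

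**Lemma 1.** *For $f=\mathcal G/\ell$ and all $x,y$:*

*(a)* $\frac12\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac12\|y-x\|^2$;

*(b)* $f(x)-\min f\le\frac\kappa2\|\nabla f(x)\|^2$;

*(c)* $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|x-y\|^2/\kappa$.

We also use the Fenchel gap
$$\Gamma(y,g)=f(y)+f^*(g)-\langle y,g\rangle\ge0.$$
For $g=\nabla f(x)$, it equals the middle expression in (a).

### 3.3 Convergence Analysis

We begin with the result that covers every bias level.

**Theorem 1.** *Suppose that Assumption 1 and (3) hold with $P<1$. Choose $\nu\in(0,1/2)$ such that $c=\cos(\pi\nu)>\sqrt P$, and let $\chi=c^2-P$. Run Algorithm 1 with*
$$h=\frac{c\chi}{16},\qquad T=\Big\lceil\frac{128}{c\chi^2}\big\lceil\kappa^{1/(1+\nu)}\big\rceil\Big\rceil.$$
*Then, for all $k\ge0$,*
$$\mathbb E\|F(z^k)\|^2\le2^{-k}\|F(z^0)\|^2+\frac{5B^2}\chi.$$
*In particular, for every $a>\pi/(\pi+\arccos\sqrt P)$, one can choose $\nu$ so that an epoch has $\mathcal O(\kappa^a)$ queries.*

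*Proof.* See Appendix 6.2.

This exponent tends to $2/3$ as $P\to0$. The nested iteration removes that limitation.

**Theorem 2.** *Suppose that Assumption 1 and (3) hold with $P\le\theta/514$, where $\theta\in(0,1/16]$. Then Algorithm 2 satisfies*
$$\mathbb E\|F(z^k)\|^2\le2^{-k}\|F(z^0)\|^2+\frac{1028B^2}\theta.$$
*Each epoch has $I^J\le I(60\kappa)^{a_\theta}$ queries, where*
$$a_\theta=\frac{\ln I}{\ln K}=\frac12+\mathcal O\Big(\frac{\ln\ln(1/\theta)}{\ln(1/\theta)}\Big).$$

*Proof.* See Appendix 6.3.

**Remark 1.** The admissible $P$ does not depend on the depth $J$. An error that is constant over a block only adds a linear term to the surrogate function, so each level is disturbed only by the variance of the errors across its own calls. By the law of total variance, all levels share one error budget.

**Remark 2.** Fix $J$, let $\kappa$ be large, and choose $\theta$ so that $K^J=60\kappa$. An epoch then has $\mathcal O(\sqrt\kappa\ln^J\kappa)$ queries and tolerates $P$ of order $\kappa^{-1/(2J)}$. Hence full acceleration survives, up to logarithms, whenever $P$ is at most any fixed negative power of $\kappa$. For comparison, (1) is fully accelerated only when $P=\mathcal O(Q^{-1/2})$.

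**Remark 3.** If $\|e^t\|\le\sqrt P\|g^t\|$ always holds, both algorithms can be made deterministic by restarting at the query with the smallest $\|d^t\|$. Its squared residual exceeds the smallest one by at most the factor $(1+\sqrt P)^2/(1-\sqrt P)^2$. For Algorithm 1, it suffices to multiply $T$ by this factor, by (12) below. For Algorithm 2, the factor is below $1.05$, so each epoch still contracts by $0.53$.

**Remark 4.** The non-expansive case follows by regularization. Let $\mathcal G$ be convex and $\ell$-smooth, let $\|z^0-x^*\|\le R_0$, and let $B=0$. Put $F_\lambda=F+\lambda(Id-z^0)$. Its zero $x_\lambda$ satisfies $\|x_\lambda-z^0\|\le R_0$. By monotonicity, $\|F(x)-F(x_\lambda)\|\le\|F_\lambda(x)\|$, so
$$\|F(x)\|\le\|F_\lambda(x)\|+\lambda R_0,\qquad\|x-x^*\|\le\|F_\lambda(x)\|/\lambda+2R_0.$$
Thus $F_\lambda$ satisfies (3) with any $P'>P$ and with $B=\mathcal O(\lambda R_0)$. Take $\lambda$ of order $\varepsilon/R_0^2$ and use $\mathcal G(x)-\mathcal G(x^*)\le\|F(x)\|\,\|x-x^*\|$. The expected objective gap falls below $\varepsilon$ after $\mathcal O(Q^a\ln Q)$ queries, for every $a>\pi/(\pi+\arccos\sqrt P)$. This improves (1) polynomially for every fixed $P\in(0,1)$.

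Next we show that the exponent $1/2$ itself cannot be attained. The hard instance is quadratic. In view of Vasin and Gasnikov (2026), we claim no priority for this bound, and include a short proof for completeness.

**Theorem 3.** *Let $0<P<1$, $\kappa\ge17$ and $a_0=\pi/(\pi+2\arccos\sqrt P)$. Consider any deterministic method that makes $k$ queries in a separable infinite-dimensional Hilbert space. There are an operator satisfying Assumption 1 with this $\kappa$, and answers with $\|e^t\|\le\sqrt P\|g^t\|$, for which the output $\hat x$ satisfies*
$$\|F(\hat x)\|\ge\kappa^{-1}\exp(-10k\kappa^{-a_0})\,\|F(0)\|>0.$$

*Proof.* See Appendix 6.4.

Let $a^*(P)$ be the infimum of the exponents $a$ for which a deterministic method reduces the residual by a factor $\varepsilon$ in $\mathcal O(\kappa^a\ln(1/\varepsilon))$ queries. The bound must hold uniformly in $\kappa$, in $\varepsilon\le1/2$ and in the Hilbert space, for all errors with $\|e^t\|\le\sqrt P\|g^t\|$. Theorems 1–3 and Remark 3 give the following.

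**Corollary 1.** *For $0<P<1$,*
$$\frac12<\frac\pi{\pi+2\arccos\sqrt P}\le a^*(P)\le\frac\pi{\pi+\arccos\sqrt P}<1.$$
*Moreover, $a^*(P)\to1/2$ as $P\to0$, and $1-a^*(P)=\Theta(\sqrt{1-P})$ as $P\to1$.*

Finally, we return to the network.

**Theorem 4.** *Suppose that Assumptions 1–4 hold with $0<P<1$. Let $a=1/(1+\nu)$, where $\nu\in(0,1/2)$ and $\cos(\pi\nu)>\sqrt P$, or let $a=a_\theta$, where $514P<\theta\le1/16$. For every $\varepsilon>0$, there are a scale $s$ and parameters*
$$\mathcal H=\mathcal O\Big(1+\frac{M+\sigma^2/\varepsilon}N\Big),\qquad R=\mathcal O\Big(\frac{\ln(2N)}\varphi\Big)$$
*such that, after*
$$\mathcal O\Big(D\,\kappa^a\ln\big(2+\|F(z^0)\|^2/\varepsilon\big)\Big)$$
*communication rounds of the corresponding algorithm, all agents hold the same point $z$ with*
$$(1-L)^2\,\mathbb E\|z-x^*\|^2\le\mathbb E\|z-\mathcal T(z)\|^2\le\varepsilon+\mathcal O(\beta^2+P\zeta^2).$$
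*The implied constants depend only on $P$ and on $\nu$ or $\theta$.*

*Proof.* See Appendix 6.5.

## 4 Numerical Examples

The table evaluates the proved exponents of $\kappa$. It does not report simulations. The entries for Theorem 1 are infima over $\nu$.

| $P$ | KM iteration | Theorem 1 | Lower bound |
|---|---|---|---|
| $0.01$ | $1$ | $0.681$ | $0.516$ |
| $1/4$ | $1$ | $3/4$ | $3/5$ |
| $1/2$ | $1$ | $4/5$ | $2/3$ |
| $3/4$ | $1$ | $6/7$ | $3/4$ |

For example, if every answer can be wrong by half the true residual, then $\kappa^{3/4+o(1)}$ queries still halve the residual. The constants have not been optimized. With the present ones, Theorem 2 improves on Theorem 1 only for $P$ below about $10^{-9}$. Its role is to identify the limiting exponent.

## 5 Conclusion

We have shown that a state-dependent bias with $P<1$ never rules out polynomial acceleration for conservative contractions, and that a small constant bias changes the optimal exponent only slightly. The resulting savings in communication persist under stochastic sampling, compression and heterogeneous local operators. The exact value of $a^*(P)$ for $0<P<1$ remains open. Corollary 1 determines $1/a^*(P)-1$ within a factor of two.

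## 6 Appendix

In Lemmas 2–4 and in the proofs of Theorems 1 and 2, we divide $\mathcal G$, the answers and $B$ by $\ell$. We may therefore take $\ell=1$ and $F=\nabla f$. Lemmas 2–4 are deterministic and hold for arbitrary answers.

### 6.1 Useful Lemmas

Consider one epoch of Algorithm 1, with bold sequences indexed by $0\le t<T$. Extend $\mathbf u$ by zero to all integers. For $0\le t<T$, the algorithm gives the first identity below, and we define $v^t$ by its time reversal:
$$d^t=u^t-\sum_{j\ge1}p_ju^{t-j},\qquad v^t=u^t-\sum_{j\ge1}p_ju^{t+j}.\tag{4}$$
The next two lemmas bound $\langle\mathbf g,\mathbf v\rangle$ from below and from above.

**Lemma 2.** *With $c=\cos(\pi\nu)$,*
$$\|\mathbf v\|\le\|\mathbf d\|/c,\qquad 2c\langle\mathbf g,\mathbf v\rangle\ge c^2\|\mathbf g\|^2-\|\mathbf e\|^2.$$

*Proof.* Use (4) to define two sequences on all of $\mathbb Z$. Their Fourier transforms are $(1-e^{-\mathrm i\phi})^\nu\hat u(\phi)$ and $(1-e^{\mathrm i\phi})^\nu\hat u(\phi)$. They therefore have the same norm $W$, and $\|\mathbf d\|,\|\mathbf v\|\le W$.

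The first sequence vanishes for $t<0$, and the second for $t\ge T$. Hence their inner product is $\langle\mathbf d,\mathbf v\rangle$. Since $|\arg(1-e^{-\mathrm i\phi})|\le\pi/2$, Parseval's identity gives
$$\langle\mathbf d,\mathbf v\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[(1-e^{-\mathrm i\phi})^{2\nu}\big]\|\hat u(\phi)\|^2\,d\phi\ge cW^2.$$
Thus $cW^2\le\|\mathbf d\|W$, which proves the first claim. Moreover,
$$\|\mathbf d-c\mathbf v\|^2\le\|\mathbf d\|^2-2c^2W^2+c^2W^2\le(1-c^2)\|\mathbf d\|^2.$$
It follows that $2\langle\mathbf g,\mathbf d-c\mathbf v\rangle\le(1-c^2)\|\mathbf g\|^2+\|\mathbf d\|^2$. Subtracting this from $2\langle\mathbf g,\mathbf d\rangle=\|\mathbf g\|^2+\|\mathbf d\|^2-\|\mathbf e\|^2$ proves the second claim. ∎

**Lemma 3.** *For every integer $\tau$ with $1\le\tau<T$,*
$$\langle\mathbf g,\mathbf v\rangle\le\sqrt\tau\,\|g^0\|\,\|\mathbf d\|+\frac{\kappa\tau^{-\nu}}{2h}\|g^0\|^2+\frac h2\|\mathbf v\|^2.$$

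*Proof.* Write $f_t=f(x^t)$ and $g^T=\nabla f(x^T)$. Fix $t$ and let $b=T-1-t$. Put $\alpha_j=p_j-p_{j+1}$ for $j<b$ and $\alpha_b=p_b$. These numbers are nonnegative. Summation by parts in (4) gives
$$hv^t=(x^t-x^{t+1})+\sum_{j=1}^b\alpha_j(x^{t+j+1}-x^{t+1}),$$
where the sum is empty if $b=0$. Take the inner product with $g^{t+1}$, apply Lemma 1(a) at $x^{t+1}$ to each term, and undo the summation by parts. The result is
$$h\langle g^{t+1},v^t\rangle+\tfrac12\|g^t-g^{t+1}\|^2\le(f_t-f_{t+1})-\sum_{j=1}^bp_j(f_{t+j}-f_{t+j+1}).$$
Add the inequality $h\langle g^t-g^{t+1},v^t\rangle\le\frac12\|g^t-g^{t+1}\|^2+\frac{h^2}2\|v^t\|^2$ and sum over $t$. With $\bar p_t=1-\sum_{j=1}^tp_j$, we obtain
$$\begin{aligned}
h\langle\mathbf g,\mathbf v\rangle-\frac{h^2}2\|\mathbf v\|^2&\le\sum_{t=0}^{T-1}\bar p_t(f_t-f_{t+1})\\
&=\sum_{t=1}^{T-1}p_t(f_0-f_t)+\bar p_{T-1}(f_0-f_T).
\end{aligned}\tag{5}$$

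The numbers $\bar p_t$ are the coefficients of $(1-z)^{\nu-1}$. Hence, for $t\ge1$,
$$\bar p_t=\prod_{i=1}^t\Big(1-\frac\nu i\Big)\le t^{-\nu},\qquad p_t=\frac\nu t\,\bar p_{t-1}.$$
The terms in (5) with index above $\tau$ have total weight $\bar p_\tau$. By Lemma 1(b), they contribute at most $\frac\kappa2\tau^{-\nu}\|g^0\|^2$.

For the other terms, let $k_j=\prod_{i=1}^j(1+\nu/i)$ be the coefficients of $(1-z)^{-1-\nu}$. They increase with $j$, and $\bar p_jk_j\le1$. The recursion in Algorithm 1 gives $x^0-x^t=h\sum_{j<t}k_{t-1-j}d^j$. By convexity and the Cauchy–Schwarz inequality,
$$p_t(f_0-f_t)\le p_t\|g^0\|\,h\,k_{t-1}\sqrt t\,\|\mathbf d\|\le\frac{\nu h}{\sqrt t}\|g^0\|\,\|\mathbf d\|.$$
Since $\sum_{t=1}^\tau\nu/\sqrt t\le2\nu\sqrt\tau\le\sqrt\tau$, the claim follows from (5). ∎

We turn to Algorithm 2. Consider a run of $\mathrm{Block}_j(x,m_0)$ that returns $(y,\bar d)$. Take means and variances with respect to the weights of that run, and define
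$$\begin{aligned}
\mathcal E&=\Gamma(y,\bar g)+\frac1{2h_j}\|y-x+h_j(\bar d-m_0)\|^2,\\
V&=\frac1{32}\operatorname{Var}(\mathbf d)-\frac4\theta\operatorname{Var}(\mathbf e).
\end{aligned}$$
The following inequality has the same constants at every depth.

**Lemma 4.** *For all $j\ge0$, all $x$ and $m_0$, and all answers,*
$$\frac{\mathcal E}{h_j}+V\le\frac18\|\bar d-m_0\|^2.\tag{6}$$
*Moreover, let $\tilde x$ solve $\nabla f(\tilde x)+\bar e-m_0=(x-\tilde x)/h_j$, and put $G=\nabla f(\tilde x)+\bar e$. Then*
$$\mathcal E\ge\frac{h_j}2\|\bar d-G\|^2.\tag{7}$$

*Proof.* (i) *Normalization.* Write $H=h_j$. The point $\tilde x$ exists because it minimizes a strongly convex function. The following operations leave $\mathcal E$, $V$, $\bar d-m_0$ and $\bar d-G$ unchanged:

- adding a linear function to $f$ while keeping the answers;
- subtracting one vector from $\nabla f$, from all answers and from $m_0$;
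- translating the space, or adding a constant to $f$.

By the first operation, assume $\bar e=0$. By the others, assume $G=0$, $\tilde x=0$ and $f(0)=0$. Then $f\ge0$, $f^*\ge0$, $x=-Hm_0$ and $\bar g=\bar d$. Expanding the square gives
$$\mathcal E=f(y)+f^*(\bar g)+\frac{\|y\|^2}{2H}+\frac H2\|\bar d\|^2,\tag{8}$$
which proves (7).

We prove (6) by induction. For $j=0$, we have $V=0$. Lemma 1(a) gives $\mathcal E\le\frac12h_0^2\|d-m_0\|^2$, and $h_0=1/4$, so (6) holds.

(ii) *One inner call.* Let $j\ge1$. Put $h=h_{j-1}$ and $\lambda=\theta H=h/(2\theta)$. Denote the quantities of the $i$-th inner call by $\bar g_i,\bar e_i,\mathcal E_i,V_i$, and define
$$\begin{aligned}
\Lambda_i&=f(y_i)+\frac{\|y_i\|^2}{4H}+\frac H2\|m_i\|^2,\\
U_i&=V_i+\frac1{32}\|\bar d_i\|^2-\frac4\theta\|\bar e_i\|^2.
\end{aligned}$$
Let $\psi_i=\langle\bar g_i,y_{i-1}\rangle-f^*(\bar g_i)$. Let $\Lambda'_{i-1}$ be $\Lambda_{i-1}$ with $f(y_{i-1})$ replaced by $\psi_i$. Since $\Gamma\ge0$, we have $\Lambda'_{i-1}\le\Lambda_{i-1}$.

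Fix $i$ and abbreviate $m=m_{i-1}$, $u=y_i-q_i$ and $v=\bar d_i-m$. Then
$$y_i=(1-\theta)y_{i-1}+u-\lambda m,\qquad m_i=m+\theta v,\qquad\bar g_i=m+v-\bar e_i.$$
The definitions and the convexity of the squared norm give
$$\begin{aligned}
f(y_i)+\theta f^*(\bar g_i)&=(1-\theta)\psi_i+\Gamma(y_i,\bar g_i)+\langle\bar g_i,u-\lambda m\rangle,\\
\frac{\|y_i\|^2}{4H}&\le(1-\theta)\frac{\|y_{i-1}\|^2}{4H}+\frac{\|u-\lambda m\|^2}{4\lambda},\\
\frac H2\|m_i\|^2&=(1-\theta)\frac H2\|m\|^2+\frac\lambda2\|m\|^2+\lambda\langle v,m\rangle+\frac h4\|v\|^2,\\
\Gamma(y_i,\bar g_i)&=\mathcal E_i-\frac{\|u\|^2}{2h}-\langle u,v\rangle-\frac h2\|v\|^2.
\end{aligned}$$
Add the first three relations and substitute the fourth. This yields
$$\begin{aligned}
\Lambda_i+\theta f^*(\bar g_i)\le{}&(1-\theta)\Lambda'_{i-1}+\mathcal E_i-\frac h4\|v\|^2-\frac\lambda4\|m\|^2\\
&-\Big(\frac1{2h}-\frac1{4\lambda}\Big)\|u\|^2+\frac12\langle m,u\rangle-\langle\bar e_i,u-\lambda m\rangle.
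\end{aligned}$$
By Young's inequality,
$$\begin{aligned}
\tfrac12\langle m,u\rangle&\le\tfrac\lambda{16}\|m\|^2+\tfrac1\lambda\|u\|^2,\\
\lambda\langle\bar e_i,m\rangle&\le\tfrac\lambda{16}\|m\|^2+4\lambda\|\bar e_i\|^2,\\
-\langle\bar e_i,u\rangle&\le\tfrac1{4h}\|u\|^2+h\|\bar e_i\|^2.
\end{aligned}$$
The resulting coefficient of $\|u\|^2$ is $(10\theta-1)/(4h)\le0$. That of $\|m\|^2$ is $-\lambda/8\le-h/8$, and that of $\|\bar e_i\|^2$ is at most $3h/\theta$.

The induction hypothesis gives $\mathcal E_i\le\frac h8\|v\|^2-hV_i$. Also, $\|\bar d_i\|^2\le2\|v\|^2+2\|m\|^2$ and $\|\bar g_i\|^2\le2\|\bar d_i\|^2+2\|\bar e_i\|^2$. Therefore
$$\Lambda_i+\theta f^*(\bar g_i)+hU_i+\frac h{64}\|\bar g_i\|^2\le(1-\theta)\Lambda'_{i-1}.\tag{9}$$

(iii) *Summation over the calls.* Since $f^*\ge0$, $y_0=-Hm_0$ and $H=Kh$,
$$\Lambda'_0\le-H\langle\bar g_1,m_0\rangle+\frac34H\|m_0\|^2\le\frac h{64}\|\bar g_1\|^2+17KH\|m_0\|^2.$$
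The first term on the right is absorbed by the left side of (9) for $i=1$. Let $\omega=(1-\theta)^I\le\theta^5$. Multiplying (9) by $(1-\theta)^{I-i}$ and summing gives
$$\Lambda_I+(1-\omega)\sum_iw_if^*(\bar g_i)+2\theta H(1-\omega)\sum_iw_iU_i\le17\omega KH\|m_0\|^2.\tag{10}$$

Let $\operatorname{Var}_i$ denote the variance within call $i$. The law of total variance and $\bar e=0$ imply
$$\begin{aligned}
\operatorname{Var}(\mathbf e)&=\sum_iw_i\big(\operatorname{Var}_i(\mathbf e)+\|\bar e_i\|^2\big),\\
\operatorname{Var}(\mathbf d)&\le\sum_iw_i\big(\operatorname{Var}_i(\mathbf d)+\|\bar d_i\|^2\big).
\end{aligned}$$
Hence $V\le\sum_iw_iU_i$. Put $\Xi=\Lambda_I+(1-\omega)f^*(\bar g)\ge0$. Apply Jensen's inequality to $f^*$ in (10), and divide by $2\theta H(1-\omega)\in[\theta H,H/8]$. We obtain
$$\frac{8\Xi}H+V\le\frac{17\omega K}\theta\|m_0\|^2\le\frac{17\theta^2}2\|m_0\|^2\le\frac1{30}\|m_0\|^2.\tag{11}$$

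(iv) *Closing the induction.* From $m_I=(1-\omega)\bar d+\omega m_0$, we get $\|\bar d\|^2\le3\|m_I\|^2+3\omega^2\|m_0\|^2$. Hence (8) gives $\mathcal E\le3\Xi+\frac32H\omega^2\|m_0\|^2$. Combining this with (11), and using (8) once more,
$$\frac{2\mathcal E}H+V\le\frac1{16}\|m_0\|^2\le\frac18\|\bar d-m_0\|^2+\frac18\|\bar d\|^2\le\frac18\|\bar d-m_0\|^2+\frac{\mathcal E}{4H}.$$
Since $\mathcal E\ge0$, (6) follows. ∎

The last lemma concerns the network.

**Lemma 5.** *Suppose that Assumptions 2–4 hold. Let $\gamma\in(0,1]$, $N\mathcal H\ge M/\gamma$ and $(1-\varphi)^R\le\gamma^2/(32N^3)$. Then the scheme of Section 2.4 satisfies (3), with $P$ replaced by $P'=P+6\gamma$ and with*
$$B^2=P'\zeta^2+3\beta^2+\frac{3\sigma^2}{N\mathcal H}+\frac{16s^2\delta^2}{\gamma\varphi}.$$

*Proof.* Condition on the past, and write $|v|=(\mathbb E\|v\|^2)^{1/2}$. Let $b_i$ be the local average of agent $i$ at the query $x$. Put
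$$Y=\|F(x)\|^2+\zeta^2,\qquad Z=\beta^2+PY+\frac{\sigma^2+MY}{N\mathcal H}.$$
Assumption 2 gives $\frac1N\sum_i\|F_i(x)\|^2\le Y$. Splitting the errors into bias and independent centered noise, we get
$$\Big|\frac1N\sum_ib_i-F(x)\Big|^2\le Z,\qquad\frac1N\sum_i|b_i|^2\le2Y+2NZ.$$

Let $\epsilon_i$ be the encoding error of agent $i$, and let $\eta=(1-\varphi)^{R/2}$. The answer is $\frac1N\sum_i(b_i+\epsilon_i)$. By (2) and the triangle inequality,
$$|\epsilon_i|\le\eta\sum_j(|b_j|+|\epsilon_j|)+s\delta/\sqrt\varphi.$$
Since $N\eta\le1/2$, summing over $i$ gives $\frac1N\sum_i|\epsilon_i|\le2\eta\sum_i|b_i|+2s\delta/\sqrt\varphi$. By Young's inequality, the total error $e$ satisfies
$$\begin{aligned}
|e|^2&\le(1+\gamma)Z+\frac2\gamma\Big(16N^2\eta^2(Y+NZ)+\frac{8s^2\delta^2}\varphi\Big)\\
&\le(1+2\gamma)Z+\gamma Y+\frac{16s^2\delta^2}{\gamma\varphi}.
\end{aligned}$$
After substituting $Z$, the coefficient of $Y$ is at most $(1+2\gamma)(P+\gamma)+\gamma\le P+6\gamma$. ∎

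### 6.2 Proof of Theorem 1

Let $\tau=\lceil\kappa^{1/(1+\nu)}\rceil$. Then $\tau<T$ and $\kappa\tau^{-\nu}\le\tau$. Lemmas 2 and 3, followed by Young's inequality, give
$$\begin{aligned}
c^2\|\mathbf g\|^2-\|\mathbf e\|^2&\le2c\sqrt\tau\,\|g^0\|\,\|\mathbf d\|+\frac\tau h\|g^0\|^2+\frac hc\|\mathbf d\|^2\\
&\le\frac{2h}c\|\mathbf d\|^2+\frac{2\tau}h\|g^0\|^2\\
&\le\frac\chi4\big(\|\mathbf g\|^2+\|\mathbf e\|^2\big)+\frac{2\tau}h\|g^0\|^2.
\end{aligned}$$

Condition on the start of the epoch and put $X=\mathbb E\|\mathbf g\|^2$. This is finite by (3) and induction on $t$. Since $\mathbb E\|\mathbf e\|^2\le PX+TB^2$ and $c^2-P=\chi$, we get
$$\frac\chi2X\le\frac{2\tau}h\|g^0\|^2+\frac54TB^2.$$
Substituting $h=c\chi/16$ yields
$$\frac XT\le\frac{64\tau}{c\chi^2T}\|F(z^k)\|^2+\frac{5B^2}{2\chi}.\tag{12}$$
The left side is the conditional expectation of $\|F(z^{k+1})\|^2$. The coefficient of $\|F(z^k)\|^2$ is at most $1/2$. Iterating over the epochs proves the theorem. ∎

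### 6.3 Proof of Theorem 2

Apply Lemma 4 to $\mathrm{Block}_J(z^k,0)$, and note that $h_J\ge15\kappa$. Since $z^k-\tilde x=h_JG$, Lemma 1(c) gives
$$\langle F(z^k)+\bar e-G,\,G\rangle\ge15\|G\|^2.$$
Hence $\|G\|^2\le(\|F(z^k)\|^2+\|\bar e\|^2)/128$.

By (7), $\mathcal E/h_J\ge\frac14\|\bar d\|^2-\frac12\|G\|^2$. Substituting this into (6),
$$\begin{aligned}
\frac1{32}\sum_t\pi_t\|d^t\|^2&\le\frac18\|\bar d\|^2+\frac1{32}\operatorname{Var}(\mathbf d)\\
&\le\frac12\|G\|^2+\frac4\theta\operatorname{Var}(\mathbf e)\\
&\le\frac{\|F(z^k)\|^2}{256}+\frac4\theta\sum_t\pi_t\|e^t\|^2.
\end{aligned}$$
Since $\|g^t\|^2\le2\|d^t\|^2+2\|e^t\|^2$, it follows that
$$\sum_t\pi_t\|g^t\|^2\le\frac14\|F(z^k)\|^2+\frac{257}\theta\sum_t\pi_t\|e^t\|^2.$$
The weights $\pi_t$ are deterministic. Taking expectations, and using (3) and $257P/\theta\le1/2$, we obtain
$$\mathbb E\|F(z^{k+1})\|^2\le\frac12\,\mathbb E\|F(z^k)\|^2+\frac{514B^2}\theta.$$
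Iterating proves the error bound. The query count follows from $J\le1+\log_K(60\kappa)$. ∎

### 6.4 Proof of Theorem 3

(i) *The instance.* Let $\nu=\frac2\pi\arccos\sqrt P\in(0,1)$, so that $a_0=1/(1+\nu)$. Put
$$\vartheta=\frac{(1-\nu)\pi}2=\arcsin\sqrt P,\qquad\epsilon=\frac4{\kappa-1}.$$
On the real space $\ell^2(\mathbb Z)$, let $(Sx)_t=x_{t-1}$ and define
$$\mathcal M=(Id-S)(Id-S^{-1})^\nu+\epsilon\,Id.$$
For $\phi\in(0,2\pi)$, the symbol of the first summand has argument $(1-\nu)(\pi-\phi)/2$ and modulus at most $4$. Thus the symbol $\widehat{\mathcal M}$ has argument in $[-\vartheta,\vartheta]$ and modulus in $[\epsilon,4+\epsilon]$. Let $A$ be the real self-adjoint convolution operator with symbol $|\widehat{\mathcal M}|$.

Choose $q\in(0,1)$ with $(1-q)^{1+\nu}=\epsilon q$. Set $x^*_t=q^t$ for $t\ge0$, and $x^*_t=0$ otherwise. Define the residual and the answers by
$$F(x)=\frac\mu\epsilon A(x-x^*),\qquad d(x)=\frac{\mu\cos\vartheta}\epsilon\,\mathcal M(x-x^*).$$
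The spectrum of $\frac\mu\epsilon A$ lies in $[\mu,\ell]$, so $\mathcal T=Id-F$ satisfies Assumption 1. For $|\psi|\le\vartheta$, we have $|e^{\mathrm i\psi}\cos\vartheta-1|\le\sin\vartheta$. By Parseval's identity, $\|d(x)-F(x)\|\le\sqrt P\|F(x)\|$.

Let $E_j$ be the subspace of sequences supported on $t\le j$. Then $\mathcal ME_j\subseteq E_{j+1}$. For $t\ge1$,
$$(\mathcal Mx^*)_t=-q^{t-1}(1-q)^{1+\nu}+\epsilon q^t=0.$$
Therefore $d(E_j)\subseteq E_{j+1}$ for all $j\ge-1$.

(ii) *The adversary.* We use the resisting oracle argument of Nemirovski and Yudin (1983). Maintain a linear isometry from the span of all past queries and answers into $\ell^2(\mathbb Z)$.

If a query has a component orthogonal to this span, map that component into $E_{-1}$, orthogonally to the previous images. This is possible because $E_{-1}$ is infinite-dimensional. Evaluate $d$ at the image of the query. If necessary, extend the isometry by one fresh direction so that this value has a preimage, and return the preimage as the answer.

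After $k$ queries, all images lie in $E_{k-1}$. Treat the output as one more query, without answering it, and extend the isometry to a unitary map. The pulled-back instance agrees with all the answers. The image of $\hat x$ lies in $E_{k-1}$, so its distance from $x^*$ is at least $q^k\|x^*\|$. Hence
$$\|F(\hat x)\|\ge\mu q^k\|x^*\|\ge\kappa^{-1}q^k\|F(0)\|.$$
Finally, $\kappa\ge17$ gives $1-q\le\epsilon^{a_0}\le\min\{1/2,\,5\kappa^{-a_0}\}$. Thus $q\ge e^{-2(1-q)}\ge\exp(-10\kappa^{-a_0})$. ∎

### 6.5 Proof of Theorem 4

Choose $\gamma\in(0,P/6]$ so small that the strict condition on $\nu$ or $\theta$ still holds with $P'=P+6\gamma$. Let $R$ be the least integer allowed by Lemma 5. Theorem 1 or Theorem 2 then gives
$$\mathbb E\|F(z^k)\|^2\le2^{-k}\|F(z^0)\|^2+C\Big(2P\zeta^2+3\beta^2+\frac{3\sigma^2}{N\mathcal H}+\frac{16s^2\delta^2}{\gamma\varphi}\Big),$$
where $C$ depends only on $P$ and on $\nu$ or $\theta$.

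Choose $k$, $\mathcal H\ge M/(\gamma N)$ and $s$ so that each of the three terms containing them contributes at most $\varepsilon/3$. These parameters have the stated orders. Each epoch makes $\mathcal O(\kappa^a)$ queries, and each query takes at most $2D$ rounds. All agents receive the same answers, so they hold the same iterates. The distance bound follows from $\|F(z)\|\ge(1-L)\|z-x^*\|$. ∎
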